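# EXACT LIMITS ON THE NUMBER OF CELLS FOR DATA-BASED HISTOGRAMS WITH POLYNOMIAL BOUNDARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Zhao proved that a data-based histogram with $o(n/\log n)$ shrinking rectangular cells is strongly $L_1$-consistent for every density. We determine how many shrinking cells guarantee this conclusion in $R^d$, $d\ge2$, when the boundaries are polynomial of a fixed degree at least two. If each cell is the region where one of a list of polynomials is largest, as for a normal mixture, the bound $o(n/\log n)$ is necessary and sufficient. If each pair of cells is separated by its own polynomial, the necessary and sufficient bound is $O(\sqrt n)$. Both counterexamples use the uniform density on a cube. The bound $O(\sqrt n)$ is also exact for convex cells in dimension $d\ge3$, when densities with respect to arbitrary locally finite measures are admitted.

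*AMS Subject Classification.* Primary 62G07; Secondary 60F15, 52C45.

*Key Words:* Data-based histogram, strong consistency, separable partition.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\ldots$ be i.i.d. vectors in $R^d$ whose distribution $\mu$ has density $f$ with respect to $\lambda$. Until Section 5, $\lambda$ is Lebesgue measure. Let $\mu_n$ be the empirical distribution. A *rule* assigns to $X_1,\ldots,X_n$ a partition $K_n$ of $R^d$ into at most countably many Borel cells. With $I_n(x)$ the cell containing $x$, put

$$f_n(x)=\frac{\mu_n(I_n(x))}{\lambda(I_n(x))},\qquad \Delta_n=\int|f_n-f|\,d\lambda, \tag{1}$$

where $f_n=0$ on cells of measure $0$ or $\infty$. Let $C_{nt}$ count the cells meeting $[-t,t]^d$. Chen and Zhao [6] showed that $\Delta_n\to0$ a.s. for every $f$ if the cells are rectangles and

(I) with probability one, $\operatorname{diam} I_n(x)\to0$ for $\lambda$-almost every $x$;

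(II) $C_{nt}=o(n/\log n)$ a.s. for each $t>0$.

We ask what becomes of (II) for more general cells. Fix a degree $r$ and consider two classes.

A *score partition* is given by polynomials $p_1,\ldots,p_k$ of degree at most $r$. The point $x$ goes to the least $i$ maximizing $p_i(x)$. For $r=2$ these are exactly the partitions by the most probable component of a normal mixture.

A partition is *separated* if the images of its cells under $\Phi:R^d\to R^D$ have pairwise disjoint convex hulls, where $\Phi$ lists the monomials of degrees $1,\ldots,r$. It suffices that, for any two cells, some polynomial of degree at most $r$ is positive on one and nonpositive on the other. Rectangular partitions and score partitions are separated. For $r=1$, separated means that the cells are convex.

Call a nonrandom integer sequence $k_n\to\infty$ *admissible* for a class if $\Delta_n\to0$ a.s. for every $f$ and every rule in the class that satisfies (I) and uses at most $k_n$ cells.

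**Theorem 1.** *Let $d\ge2$ and $r\ge2$. Then $k_n$ is admissible for score partitions if and only if $k_n=o(n/\log n)$. Moreover, if $f$ is uniform on $[0,1]^d$, then for every $k_n\to\infty$ there is a rule with at most $k_n$ quadratic scores, satisfying (I), for which*

$$\Delta_n\ge 2-2\exp\Big(-\frac{k_n\log n}{6dn}\Big)-o(1)\quad\text{a.s.} \tag{2}$$

**Theorem 2.** *Let $d\ge2$ and $r\ge2$. Then $k_n$ is admissible for separated partitions if and only if $k_n=O(\sqrt n)$. More precisely:*

*(a) If the $K_n$ are separated, (I) holds, and $C_{nt}=O(\sqrt n)$ a.s. for each $t$, then $\Delta_n\to0$ a.s.*

*(b) If $k_n\to\infty$, $k_n/\sqrt n$ is unbounded, and $f$ is uniform on $[0,1]^d$, then some separated rule with at most $k_n$ cells satisfies (I) and has $\limsup\Delta_n=2$ a.s.*

Chen and Zhao doubted that their rate could be relaxed by much. Lugosi and Nobel [9] later gave a general sufficient condition, under which $o(n)$ intervals are allowed on the line. The sufficiency in Theorem 1 is a routine case of their method. The new point is that $cn/\log n$ cells are too many for every $c>0$. Lower bounds of order $k\log k$ for the Vapnik–Chervonenkis dimension are known for unions of half-spaces [7] and for nearest neighbour rules [3]. Those bounds concern specially arranged points, whereas (2) concerns samples from one fixed density.

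For separated partitions, the method of [9], with one polynomial counted for each pair of cells, requires $k_n^2\log n=o(n)$. Theorem 2 removes the logarithm, replaces $o$ by $O$, and shows that nothing more is possible. Thus the order $\sqrt n$ in the multivariate result of Chen and Rubin [4], which [6] overcame for rectangles, is the true limit for this class. At the limit, the uniform law of large numbers can fail for unions of cells. Condition (I) must therefore be used for the random error as well as for the bias.

The cells in these two counterexamples may be disconnected. We do not claim that (II) is necessary for rectangles.

Section 2 contains two lemmas, and Sections 3 and 4 prove the theorems. Section 5 treats convex cells and other measures $\lambda$.

## 2. TWO LEMMAS

Let $x_1,\ldots,x_n\in R^D$, with repetitions allowed, and put $v=2D+2$. A labelling $c:\{1,\ldots,n\}\to\{1,\ldots,k\}$ is *separable* if its classes have pairwise disjoint convex hulls.

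For such a labelling, a set $S$ of indices, and labels $a<b$, define $w_{ab}(S,x)\in\{a,b\}$ from the labelled points of $S$ as follows. If both labels occur in $S$, take the perpendicular bisector of a shortest segment between the two convex hulls. This hyperplane is unique. Return the label on whose side $x$ lies, with ties going to $a$. If only one of the two labels occurs, return it. If neither occurs, return $a$. Put $w_{ba}=w_{ab}$. Two properties will be used:

(A) $w_{ab}(S,x_i)=c(i)$ whenever $i\in S$ and $c(i)\in\{a,b\}$.

(B) There is a set $T_{ab}(S)\subset S$ of size at most $v$ such that $w_{ab}(S',\cdot)=w_{ab}(S,\cdot)$ whenever $T_{ab}(S)\subset S'\subset S$.

For (B), apply Carathéodory's theorem to both ends of the shortest segment. If a label is absent, at most one index is needed.

**Lemma 1.** *The number of separable labellings is at most $\exp(4k\sqrt{vn})$.*

*Proof.* Choose $c$ uniformly among these labellings. Independently, choose a uniform ordering $\pi=(\pi_1,\ldots,\pi_n)$ of the indices, and put $S_s=\{\pi_1,\ldots,\pi_s\}$. The logarithm of the number of labellings is the entropy

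$$H(c\mid\pi)=\sum_{s=1}^n H\big(c(\pi_s)\mid \pi,\ c|_{S_{s-1}}\big). \tag{3}$$

At step $s$ form a tournament on the labels, in which the game between $a$ and $b$ is won by $w_{ab}(S_{s-1},x_{\pi_s})$. List the labels by increasing number of losses, breaking ties by index. Suppose that the true label $c(\pi_s)$ has $L_s$ losses and is preceded by $R_s$ labels. The list is determined by $\pi$ and $c|_{S_{s-1}}$, so the $s$th term of (3) is at most $H(R_s)$.

The first $R_s+1$ labels play $R_s(R_s+1)/2$ games among themselves, and each loses at most $L_s$. Hence $R_s\le2L_s$.

By (A) and (B), the true label $a$ can lose to $b$ only if $\pi_s\in T_{ab}(S_s)$. Given $c$ and the set $S_s$, the index $\pi_s$ is uniform on $S_s$. Therefore

$$ER_s\le2EL_s\le \frac{2v}{s}\binom k2\le\frac{vk^2}{s}.$$

Among nonnegative integer variables with mean $u$, the geometric one has the largest entropy, namely $\log(1+u)+u\log(1+1/u)$. This is at most $2\sqrt u$, because $\log(1+y)\le\sqrt y$. So (3) is at most $\sum_{s\le n}2k\sqrt{v/s}\le4k\sqrt{vn}$. ∎

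**Remark.** If unions of cells of $k$-cell convex partitions shatter $n$ points, then $2^n\le2^k\exp(4k\sqrt{vn})$, so $n=O(Dk^2)$. Counting separating hyperplanes, as in Alon and Smorodinsky [2], gives an extra factor $\log k$. Separable labellings were counted for fixed $k$ by Alon and Onn [1], and in the plane by Ge, Shu and Xu [8]. Our proof combines the leave-one-out bound for optimal hyperplanes [12] with the random-order entropy method of Radhakrishnan [11].

The next lemma is a form of the usual reduction to the random error; compare [6, 9].

**Lemma 2.** *Let $\lambda$ be any Borel measure that is finite on bounded sets. Let $G_n$ be the union of the cells $I\in K_n$ with $\mu(I)>\mu_n(I)$. Under (I),*

$$\Delta_n\le2\{\mu(G_n)-\mu_n(G_n)\}+o(1)\quad\text{a.s.}$$

*Proof.* Let $Q_ng$ be the $\lambda$-average of $g$ on each cell, and zero on cells of measure $0$ or $\infty$. The operator $Q_n$ does not increase the $L_1$-norm. If $g\ge0$ is continuous with compact support, (I) gives $Q_ng\to g$ almost everywhere. By dominated convergence,

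$$\int|Q_ng-g|\,d\lambda\le2\int(g-Q_ng)^+\,d\lambda\to0.$$

Approximating $f$ by such functions gives $Q_nf\to f$ in $L_1$. Finally,

$$\int|f_n-Q_nf|\,d\lambda\le\sum_{I\in K_n}|\mu_n(I)-\mu(I)|=2\{\mu(G_n)-\mu_n(G_n)\}.\qquad∎$$

We shall use the inequality of Vapnik and Chervonenkis [13]. If a class $\mathcal G$ has at most $\mathcal N$ traces on any $2n$ points, and $n\ge2/\varepsilon^2$, then

$$P\Big\{\sup_{G\in\mathcal G}|\mu_n(G)-\mu(G)|>\varepsilon\Big\}\le4\mathcal N\exp(-n\varepsilon^2/8). \tag{4}$$

Disjoint convex sets can be separated by a lexicographic half-space. Consequently the classes below have finite-dimensional Borel parametrizations, and their suprema are universally measurable.

In the other direction, suppose that every occupied cell has finite positive measure, so that $\int f_n\,d\lambda=1$. For any Borel set $Z$ meeting no occupied cell,

$$\Delta_n=2\int(f-f_n)^+\,d\lambda\ge2\mu(Z). \tag{5}$$

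All our examples use the following grid. Divide $[-m,m]^d$ into $(2m^2)^d$ cubes of side $1/m$. Let $\Gamma_m$ be the score partition with scores $p_c(x)=2\langle c,x\rangle-|c|^2$, where $c$ runs over their centres. Its cells are convex. Apart from the outer layer, they are these cubes up to boundary points. Any refinements of $\Gamma_{m_n}$ with $m_n\to\infty$ satisfy (I).

## 3. PROOF OF THEOREM 1

For sufficiency, write $k=k_n$. The labels that $k$ scores give to $2n$ points are determined by the signs of at most $nk^2$ linear forms in $k(D+1)$ coefficients. A system of $a$ linear forms in $b$ variables has at most $(2a+1)^b$ sign vectors. Thus unions of cells have at most

$$2^k(2nk^2+1)^{k(D+1)}=e^{o(n)}$$

traces. Now apply (4), the Borel–Cantelli lemma and Lemma 2.

Necessity follows from (2). To prove (2), we cover part of the cube with thin ellipsoids that contain no observation. It is enough to define the rule for large $n$.

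Let $m$ be the largest integer with $m\le\log n$ and $(2m^2)^d\le k_n/2$. Then $m\to\infty$. Put

$$k=\lceil k_n/2\rceil,\qquad \beta=\frac{\log n}{3dn},\qquad N=\lceil n^{1/(2d)}\rceil,\qquad L=(\log n)^{-2}.$$

For $1\le j\le N$, let $E_j$ be a closed ellipsoid of volume $\beta$ centred at the origin. Its long semi-axis has length $L$, lies in the plane of the first two coordinates, and makes angle $\pi j/(2N)$ with the first axis. Its other semi-axes have a common length $\ell=n^{-1/(d-1)+o(1)}$.

Two strips of width $2\ell$ in different directions from this list intersect in area at most $4\ell^2N$. Hence translates of $E_i$ and $E_j$, $i\ne j$, intersect in volume at most $\gamma=(2\ell)^dN$. With $\theta=(1-\beta)^n\sim n^{-1/(3d)}$, we have

$$n\gamma\to0,\qquad N\theta\to\infty. \tag{6}$$

Let $\Omega$ and $\Omega'$ consist of the points of $[0,1]^d$ at distance greater than $L$ and $2L$, respectively, from the cell boundaries of $\Gamma_m$. Then $\lambda(\Omega')\ge1-4dmL\to1$. Consider the ellipsoids $u+E_j$ with $u\in\Omega$, and call one *empty* if it contains no observation. Let $Y_n$ be the supremum of the volume of a union of at most $k$ empty ellipsoids. We claim that

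$$EY_n\ge1-e^{-k\beta}-o(1). \tag{7}$$

Choose $u$ and $j$ independently and uniformly. Given the sample, let $\xi$ be the probability that $u+E_j$ is empty. For $y\in\Omega'$, let $\xi_y$ be this probability conditional on $y\in u+E_j$. The conditioning event has probability $\beta/\lambda(\Omega)$ and leaves $j$ uniform.

Clearly $E\xi=E\xi_y=\theta$. Two independent choices have the same direction with probability $1/N$, so

$$E\xi_y^2\le\theta/N+(1-2\beta+\gamma)^n\le\theta^2\{(N\theta)^{-1}+e^{4n\gamma}\}.$$

The same bound holds for $E\xi^2$. By (6), both $\xi/\theta$ and $\xi_y/\theta$ tend to $1$ in $L_2$, uniformly in $y$.

When $\xi>0$, draw $k$ ellipsoids independently, each conditioned to be empty. Each contains $y$ with probability at least $\beta\xi_y/\xi$. Therefore

$$Y_n\ge\int_{\Omega'}\{1-\exp(-k\beta\xi_y/\xi)\}\,dy.$$

Since $\sup_{s\ge0}|e^{-sz}-e^{-s}|\to0$ as $z\to1$, this proves (7).

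Suppose that one observation is moved to $x$. The ellipsoids that cease to be empty lie in $\bigcup_j(x+2E_j)$. So $Y_n$ changes by at most $\rho=2^dN\beta$. The bounded differences inequality [10] gives

$$P\{|Y_n-EY_n|>\varepsilon\}\le2\exp\{-2\varepsilon^2/(n\rho^2)\}.$$

Here $n\rho^2=n^{1/d-1+o(1)}$, and hence $Y_n-EY_n\to0$ a.s.

Select at most $k$ empty ellipsoids whose union has volume at least $Y_n-1/n$. Rational centres suffice, so the selection can be made measurably. For each selected ellipsoid $E$, take a quadratic polynomial $g_E$ that is positive exactly on its interior. If $E$ lies in the grid cube with centre $c$, append $p_c+g_E$ to the scores of $\Gamma_m$.

An appended score can win only inside its own ellipsoid, and inside any selected ellipsoid some appended score wins. We have thus obtained a score partition that refines $\Gamma_m$ and has at most $k_n$ cells. The interiors of the selected ellipsoids meet no occupied cell. Almost surely, every observation is interior to a bounded cell. By (5), $\Delta_n\ge2(Y_n-1/n)$, and (2) follows. ∎

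## 4. PROOF OF THEOREM 2

We begin with the example.

*Proof of (b).* For an integer $q$, put

$$a_i(s)=\Big(s-\frac{i-1}q\Big)\Big(\frac iq-s\Big),\qquad 1\le i\le q.$$

At any $s$, at most one of these is positive. Given numbers $u_{ij}>0$, define

$$A_i=\{x:\ a_i(x_1)>0,\ \ a_i(x_1)>u_{ij}a_j(x_2)\text{ for all }j\},$$

$$B_j=\{x:\ a_j(x_2)>0,\ \ a_i(x_1)\le u_{ij}a_j(x_2)\text{ for all }i\},$$

$$O=\{x:\ a_i(x_1)\le0\text{ and }a_i(x_2)\le0\text{ for all }i\}.$$

These $2q+1$ sets partition $R^d$. The quadratic $a_i(x_1)-u_{ij}a_j(x_2)$ separates $A_i$ from $B_j$. Every other pair is separated by some $a_i(x_1)$ or $a_j(x_2)$.

The block $\{x\in[0,1]^d:a_i(x_1)>0,\ a_j(x_2)>0\}$ has volume $q^{-2}$, and its division between $A_i$ and $B_j$ depends only on $u_{ij}$. If the block is occupied, take $u_{ij}$ so large that all its observations are interior to $B_j$. Otherwise take $u_{ij}$ so small that $B_j$ receives at most a fraction $q^{-2}$ of it. Then, almost surely, $B=\bigcup_jB_j$ satisfies

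$$\mu_n(B)=1,\qquad \mu(B)\le(n+1)/q^2. \tag{8}$$

Along a subsequence on which $k_n/\sqrt n\to\infty$, choose $m\to\infty$ and $q/\sqrt n\to\infty$ with $(2m^2)^d(2q+1)\le k_n$. Let $K_n$ be the common refinement of this partition and $\Gamma_m$. By (5) and (8), $\Delta_n\to2$ along the subsequence. For all other large $n$, use $\Gamma_m$ with the largest $m$ permitted by $k_n$. Condition (I) holds. ∎

Taking $q=\lceil2\sqrt n\rceil$ in (8) gives the failure of the uniform law of large numbers mentioned in Section 1.

*Proof of (a).* The argument is valid for all $d,r\ge1$ and every $\lambda$ that is finite on bounded sets. Transport $\mu$, the sample and the cells to $R^D$ by $\Phi$, keeping the same notation. The cells now have disjoint convex hulls and shrink at $\mu$-almost every point. Almost surely, each bounded set meets $O(\sqrt n)$ of them.

*Step 1: reduction to one flat.* There are countably many disjoint compact sets $W\subset\Phi(R^d)$, of total mass one, each contained in an affine flat $F$ such that

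$$\mu(W\cap H)=0\quad\text{for every proper subflat }H\text{ of }F. \tag{9}$$

To obtain them, remove successively the flats of dimension $0,1,\ldots,D$ that carry positive remaining mass. At each stage distinct flats intersect in sets of remaining mass zero, so only countably many are removed. Then use inner regularity.

By Lemma 2, it is enough to show for each $W$ that

$$\limsup\{\mu(G_n\cap W)-\mu_n(G_n\cap W)\}\le0\quad\text{a.s.} \tag{10}$$

Indeed, all but finitely many of the sets $W$ have arbitrarily small total mass. If $F$ is a point, (10) is the strong law of large numbers. Assume that $\dim F\ge1$.

Fix an integer $M$ and put $k=\lfloor M\sqrt n\rfloor$. We may work on the event that at most $k$ cells meet $W$ for all large $n$, since the union of these events over $M$ has probability one. From now on, cells are intersected with $W$.

*Step 2: most of $W$ is near few cells.* Fix $\varepsilon>0$. Choose $0<\delta<\varepsilon$ so small that $\eta=2^DvM^2\delta$ satisfies

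$$\eta\le1,\qquad \eta\log(2e/\eta)+4M\sqrt{v\eta}<\varepsilon^2/16. \tag{11}$$

Put $\nu=\lceil2/\delta^2\rceil$. There is an $h>0$ such that every hyperplane $H$ of $F$ satisfies

$$\mu\{x\in W:\operatorname{dist}(x,H)\le h\sqrt D\}\le\nu^{-2}.$$

Otherwise a convergent subsequence of hyperplanes would contradict (9).

Cut $W$ into pieces $P_1,\ldots,P_J$ by a grid of half-open cubes of side $h$. For a cell $I$, let $I^*$ be the union of the pieces that meet it. Distinct cells $I_1,I_2$ are weakly separated by a hyperplane of $F$, and a piece meeting both lies within $h\sqrt D$ of that hyperplane. Hence $\mu(I_1^*\cap I_2^*)\le\nu^{-2}$.

If $\nu$ cells had $\mu(I^*)>\delta^2$, the union of their sets $I^*$ would have mass at least $\nu\delta^2-\binom\nu2\nu^{-2}>1$. It follows that

$$\sum_I\mu(I^*)\le\delta^2k+\nu.$$

Call a piece *crowded* if it meets more than $\delta k$ cells. The crowded pieces have total mass at most $\delta+\nu/(\delta k)$.

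Let $G_n'$ be the part of $G_n\cap W$ that lies both in uncrowded pieces and in cells of diameter at most $h$. By (I),

$$\mu\big((G_n\cap W)\setminus G_n'\big)\le\delta+o(1)\quad\text{a.s.} \tag{12}$$

*Step 3: counting what remains.* Define a nonrandom class $\mathcal G_n$ as follows. Take any partition of $W$ into at most $k$ labelled cells with disjoint convex hulls. Select some cells of diameter at most $h$, and intersect their union with the union of the uncrowded pieces. Then $G_n'\in\mathcal G_n$ for large $n$.

We encode the trace of such a set on given points $x_1,\ldots,x_{2n}$. Let $S$ index those lying in $W$. First record, for each label, which pieces its cell meets and whether it is selected. There are at most $2^{(J+1)k}$ possibilities.

Call a pair of labels *relevant* if at least one is selected and their cells meet a common uncrowded piece. A selected cell meets at most $2^D$ pieces, so there are at most $2^D\delta k^2$ relevant pairs. Let $T$ be the union of the sets $T_{ab}(S)$ over these pairs. It has at most $\eta n$ elements. Record $T$ and its labels.

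These records determine the trace. Let $x_i$ lie in an uncrowded piece $P$, and let $a$ be a selected cell. By (A) and (B), $x_i$ belongs to $a$ if and only if $a$ meets $P$ and $w_{ab}(T,x_i)=a$ for every other cell $b$ meeting $P$. For the "if" direction, note that $a$ loses to the true label of $x_i$ whenever that label differs from $a$.

There are at most $(2e/\eta)^{\eta n}$ choices of $T$. By Lemma 1, each has at most $\exp(4Mn\sqrt{v\eta})$ separable labellings. Since $J$ is fixed, (11) shows that $\mathcal G_n$ has at most $\exp(n\varepsilon^2/16)$ traces for large $n$.

By (4) and the Borel–Cantelli lemma, $\mu(G_n')-\mu_n(G_n')\le\varepsilon$ for all large $n$, almost surely. Together with (12), this bounds the upper limit in (10) by $2\varepsilon$. Since $\varepsilon$ is arbitrary, (10) follows. ∎

## 5. CONVEX CELLS

We now let $\lambda$ be any Borel measure on $R^d$ that is finite on bounded sets. For rectangles, $k_n=o(n/\log n)$ remains admissible. This follows from Lemma 2 and (4), because unions of $k$ rectangles have $n^{O(k)}$ traces. For convex cells the answer is different.

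**Theorem 3.** *Let $d\ge3$. A sequence $k_n\to\infty$ is admissible for convex partitions, for every such $\lambda$, if and only if $k_n=O(\sqrt n)$. If $k_n/\sqrt n$ is unbounded, there are a probability measure $\lambda$ on $[0,1]^d$, depending on the sequence, and a rule with at most $k_n$ convex cells, satisfying (I), for which $f=1$ and $\limsup\Delta_n=2$ a.s.*

Sufficiency was proved in Section 4. For necessity we again set rows against columns. Chen, Ge, Shu, Wang and Xu [5] used this device to shatter $q^2$ points by two unions of $q$ convex sets. The sets within each of their unions may overlap. Ours must be disjoint and fill the space.

**Lemma 3.** *For $d\ge3$ and $q\ge1$ there are disjoint closed cubes $U_{ij}\subset R^d$, $1\le i,j\le q$, with the following property. For any signs $\sigma_{ij}=\pm1$, there is a partition of $R^d$ into at most $3q+2$ convex cells, among them $B_1,\ldots,B_q$, such that $U_{ij}\subset B_j$ if $\sigma_{ij}=1$, while $U_{ij}$ meets no $B_l$ if $\sigma_{ij}=-1$.*

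*Proof.* Write $x,y,z$ for the first three coordinates; the others are unrestricted. Put $g_j=y-2jx+j^2$ and

$$P=\{0\le z<q+1,\ \ g_j+g_{j+1}\ge1\text{ for }1\le j<q\}.$$

Split the complement of $P$ into $q+1$ convex cells according to the first inequality violated. At each point the sequence $g_1,\ldots,g_q$ is convex. If two of its terms were below $1/2$, two consecutive terms would be. Hence at most one is below $1/2$ at any point of $P$.

Put $\tau=1/(8(q+1)^2)$ and $\sigma_{0j}=\sigma_{q+1,j}=0$. Let $\varphi_j$ be the piecewise linear function on $[0,q+1]$ with

$$\varphi_j(i)=\tfrac14-\tau i^2+\tfrac14\tau\sigma_{ij},\qquad i=0,\ldots,q+1.$$

Its second differences are at most $-\tau$, so it is concave. Also $\varphi_j<1/2$. The sets

$$B_j=P\cap\{g_j<\varphi_j(z)\},\qquad 1\le j\le q,$$

are therefore convex and disjoint. The rest of $P$ is partitioned by

$$A_i=P\cap\{i\le z<i+1,\ \ g_j\ge\varphi_j(z)\text{ for all }j\},\qquad 0\le i\le q.$$

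These are convex because every $\varphi_j$ is affine on $[i,i+1]$.

At the point $(j,\ j^2+\frac14-\tau i^2,\ i,\ 0,\ldots,0)$, where $1\le i,j\le q$, we have $g_l=(j-l)^2+\frac14-\tau i^2$. This point is interior to $P$. It is interior to $B_j$ if $\sigma_{ij}=1$, and outside the closure of every $B_l$ if $\sigma_{ij}=-1$. There are finitely many choices of signs, so sufficiently small cubes around these points have the required property. ∎

*Proof of necessity in Theorem 3.* We construct finite families $\mathcal U_s$ of disjoint closed cubes, starting from $\mathcal U_1=\{[0,1]^d\}$ and $n_0=0$. Given $\mathcal U_s$, complete it to a partition of $R^d$ into finitely many rectangles, say $L_s$. Since $k_n/\sqrt n$ is unbounded, there is an $n_s>n_{s-1}$ such that

$$q_s=\lceil s\sqrt{n_s}\,\rceil\quad\text{satisfies}\quad L_s(3q_s+2)\le k_{n_s}.$$

Inside each cube of $\mathcal U_s$, place a scaled copy of the $q_s^2$ cubes of Lemma 3, each with side at most half that of its parent. These form $\mathcal U_{s+1}$. Let $\lambda=\mu$ be the probability measure that gives mass $1/\#\mathcal U_s$ to each cube of $\mathcal U_s$, for every $s$.

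For $n=n_s$, start from the $L_s$ rectangles and subdivide each cube of $\mathcal U_s$ by Lemma 3. Give the sign $+1$ precisely to the occupied cubes of $\mathcal U_{s+1}$. This uses at most $k_n$ convex cells. Every occupied cell contains a cube of positive measure. The unoccupied cubes meet no occupied cell, and their total mass is at least $1-n_s/q_s^2\ge1-s^{-2}$. By (5),

$$\Delta_{n_s}\ge2(1-s^{-2})\quad\text{a.s.}$$

For all other large $n$, use $\Gamma_m$ with the largest $m$ permitted by $k_n$. The cells shrink at every point of the support of $\lambda$, so (I) holds. ∎

## REFERENCES

[1] Alon, N. and Onn, S. (1999). Separable partitions. *Discrete Appl. Math.* 91, 39–51.

[2] Alon, N. and Smorodinsky, S. (2025). Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. arXiv:2506.17777.

[3] Anthony, M. (2026). Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.

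[4] Chen, J. and Rubin, H. (1984). On the consistency of the data-based histogram density estimator. Technical Report 84-11, Purdue University. (Cited as reported in [6].)

[5] Chen, W., Ge, G., Shu, Y., Wang, Z. and Xu, Z. (2025). A Tverberg-type problem of Kalai: two negative answers to questions of Alon and Smorodinsky, and the power of disjointness. arXiv:2510.20770.

[6] Chen, X. R. and Zhao, L. C. (1986). Almost sure $L_1$-norm convergence for data-based histogram density estimates. Technical Report 86-07, Center for Multivariate Analysis, University of Pittsburgh.

[7] Csikós, M., Mustafa, N. H. and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.* 20(81), 1–8.

[8] Ge, G., Shu, Y. and Xu, Z. (2026). Tverberg's theorem for unions of convex sets: sharp bounds and colored extensions. arXiv:2607.12449.

[9] Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24, 687–706.

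[10] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

[11] Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 161–164.

[12] Vapnik, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.

[13] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.
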